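# Stealth trading under civil penalties: a sharp approximation bound in a binary Kyle–Back market

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiao and Xia (2026) show that a continuous-time Kyle market with a linear prosecution hazard and purely civil penalties has infinitely many limiting equilibria as the number $N$ of noise traders grows. We ask how close the finite market can come to an equilibrium. The asset takes two equally likely values, the fine is a multiple $c\ge1$ of the illicit profit, and $\gamma<1/2$ is the stealth index. We obtain three results. (i) Against its own rational price, every pure strategy of intensity $o(\sqrt{N/\log N})$ can be improved by at least a constant times $N^{2\gamma-1}$ in scaled profit. Large markets therefore have no pure equilibrium in this range. (ii) Every bounded limiting equilibrium, rationally priced, attains this order. (iii) Private randomization beats it. Among stealthy finite mixtures of one-directional, bounded-volume strategies whose mean intensity converges uniformly to a continuous limiting equilibrium, only one limiting behavior does so: a single block trade at a random date with an explicit decreasing density.

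## 1 Introduction

In the model of Kyle (1985) and its continuous-time version by Back (1992), an insider restrains his trading because it moves the price. Legal risk supplies a second restraint. Carré, Collin-Dufresne, and Gabriel (2022) study penalties in one period, and Çetin (2023) studies quadratic penalties in continuous time. Ma, Xia, and Zhang (2025) let detection depend on the number $N$ of noise traders. Their insider trades on the scale $N^\gamma$, where $\gamma$ is called the stealth index. In their one-period binary model, which includes civil penalties, finite-population equilibria exist and converge to a limit with no price impact.

Qiao and Xia (2026) carry stealth trading to continuous time, with prosecution at a random date. They solve the limiting game in several cases and leave existence for finite $N$ open. Their Thm. 3.8 states that limiting equilibria are approximate equilibria of the finite game, with an error bound never smaller in order than $N^{\gamma-1/2}$. Their Prop. 4.3 shows that, with a linear hazard and civil penalties alone, the limiting game fixes the insider's total volume and leaves its timing free.

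This raises two questions. How far can the approximation error be reduced? And which of the infinitely many schedules survive in a finite market? We study both for a symmetric two-point asset value and a fine at least equal to the profit.

First, we prove a lower bound of order $N^{2\gamma-1}$ on the insider's gain from deviating, with an explicit constant. It applies to every rationally priced pure strategy of intensity $o(\sqrt{N/\log N})$, a range that contains every stealth level below $1/2$. The strategy may depend on the order flow in any measurable way and may trade against the information. Thus the limiting game has infinitely many equilibria, while large finite games have no pure equilibrium in this range.

Second, the order $N^{2\gamma-1}$ is attained. It is also the exact order of the best approximate equilibrium in the sense of Qiao and Xia, which tolerates pricing errors, when intensities are $O(N^\gamma)$ and prices lie between the two asset values.

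Third, private randomization breaks the bound and, within the class of Definition 4.1, selects a unique continuous limiting equilibrium. That equilibrium describes only the insider's average behavior: he trades once, at a random date.

Mixing is known to matter in other Kyle games. Kühn and Lorenz (2023) give a discrete game with finitely many order sizes and no pure equilibrium. The insider randomizes under mandatory disclosure in Huddart, Hughes, and Levine (2001), and randomizes the timing of discrete orders in Back and Baruch (2004). Deng et al. (2026) rule out regular linear-Gaussian equilibria when a back-runner is present. Here order sizes are continuous, and no other market participant sees the insider's orders. The obstruction comes from the dependence of the fine on past profit. Our proofs use the weak formulation of Qiao and Zhang (2025) and an Itô verification argument in the manner of Back (1992).

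Section 2 sets up the game and decomposes the objective. Section 3 gives the lower bound and its sharpness, and Section 4 treats randomization. Section 5 concludes. Proofs are in Appendices A, B, and C.

## 2 Problem formulation

### 2.1 The market

We use the setting of Qiao and Xia (2026) Prop. 4.3, with no criminal penalty. The value $V=\pm1$, each with probability $1/2$, is announced at time $T$. Noise traders submit $\sigma\sqrt N$ times a Brownian motion, with $\sigma>0$ constant. The *insider* (**IT**) knows $V=v$ and trades at rate $\theta^v$. He is prosecuted at hazard rate $\kappa N^{-\gamma}|\theta^v|$, where $\kappa>0$ and $\gamma\in[0,1/2)$. He then stops trading and pays $c\ge1$ times the positive part of his profit. The *market maker* (**MM**) sets the price $P$ from the total order flow.

We rescale time to $[0,1]$, let $Y$ be the order flow divided by $\sigma\sqrt{NT}$, and put
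$$a_t=\kappa TN^{-\gamma}v\,\theta^v_{Tt},\qquad \varepsilon=\frac{N^{\gamma-1/2}}{\kappa\sigma\sqrt T},\qquad \bar x=\frac1c .$$
Thus $a>0$ means trading in the direction of the information.

Under the reference measure $\mathbb P$, the process $Y$ is a Brownian motion. A *plan* is a process $a$, progressively measurable in the filtration of $Y$, for which $X^{v,a}=\mathcal E(\varepsilon v\int a\,dY)$ is a martingale. Let $\mathbb P^{v,a}$ have density $X^{v,a}_1$. Define the volume, the mispricing, and the profit by
$$x_t=\int_0^t|a_r|\,dr,\qquad D_t=1-vP_t,\qquad G_t=\int_0^ta_rD_r\,dr .$$
The objective in Qiao and Xia (2026) Prop. 2.8, multiplied by $\kappa N^{-\gamma}$, is
$$J_v(a)=\mathbb E^{v,a}\int_0^1e^{-x_t}\big(a_tD_t-c|a_t|G_t^+\big)\,dt. \tag{2.1}$$
Their *limiting equilibria* are the pairs $(\varrho^v)_{v=\pm1}$ of deterministic nonnegative functions in $L^2[0,1]$ with $\int_0^1\varrho^v=\bar x$.

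### 2.2 Regret and stealth

A *mixed strategy* is a finite list of pairs of plans $(a^{v,j})_{v=\pm1}$, called components. The IT draws $j$ privately with probability $\pi_j$, independently of everything else. A *pure strategy* $(a^v)$ has one component. By Bayes' rule, the rational price is
$$P=\frac{\sum_vvX^v}{\sum_vX^v},\qquad X^v=\sum_j\pi_jX^{v,a^{v,j}}. \tag{2.2}$$
We also write
$$\alpha^v=\frac1{X^v}\sum_j\pi_jX^{v,a^{v,j}}a^{v,j},\qquad \rho=\frac12\sum_v\alpha^v .$$
Here $\alpha^v$ is the speed the MM expects from type $v$. For a pure strategy, $\alpha^v=a^v$.

**Definition 2.1.** The *regret* of a strategy, computed with the pricing rule (2.2) held fixed, is
$$R_N=\max_v\Big(\sup_aJ_v(a)-\sum_j\pi_jJ_v(a^{v,j})\Big).$$
An *equilibrium* is a strategy with $R_N=0$. A sequence of strategies is *stealthy* if its unscaled intensities satisfy $\|\theta\|_\infty=o(\sqrt{N/\log N})$, uniformly over components.

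Stealth restricts only the strategy being tested. The supremum is over all plans. The next notion is that of Qiao and Xia (2026) Def. 3.7.

**Definition 2.2.** A pure strategy with rational price $P$, together with a pricing rule $P'$, is a *$\delta$-equilibrium* if two conditions hold. Under $P'$, neither type can raise (2.1) by more than $\kappa\delta$. Moreover, $\mathbb E|P'_t-P_t|\le\delta$ for all $t$.

**Remark 2.3.** Every plan we construct is bounded, so the results also hold under the admissibility conditions of Qiao and Xia. If disgorgement is charged on top of the fine, then $cG^+$ in (2.1) becomes $G+cG^+$. All results then hold for every $c\ge0$, with $c+1$ in place of $c$. Indeed, on negative profits the proofs use only that the penalty is positively homogeneous and lies between $G$ and $0$.

### 2.3 A decomposition of the objective

Let $w_0=1-c+ce^{-\bar x}>0$ and $\ell=ce^{-\bar x}/w_0\ge1$. Define
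$$w(s)=\begin{cases}w_0e^{\ell s},&s\le0,\\ 1-c+ce^{s-\bar x},&0\le s\le\bar x,\\ 1+c-ce^{\bar x-s},&s\ge\bar x,\end{cases}\qquad u(s)=\int_{\bar x}^s(w-1),$$
and
$$\varphi=cs^++u-w,\qquad A_1=u-su',\qquad A_2=A_1+\tfrac12s^2u'' .$$
Put $s_t=G_t/D_t$. When $0\le s\le\bar x$, trading a further volume $\bar x-s$ at a frozen price adds exactly $e^{-x}Du(s)$ to the objective.

**Proposition 2.4.** *Let $P$ be the rational price of a bounded strategy. For every plan $a$,*
$$J_v(a)=w_0+\mathbb E^{v,a}\big[\varepsilon^2\Xi_1-\mathcal L_1\big], \tag{2.3}$$
*where*
$$\Xi_t=\int_0^te^{-x}(1-P^2)\rho\,\big[(1+vP)A_2(s)\rho-A_1(s)(a+\alpha^{-v})\big]\,dr,$$
$$\mathcal L_t=\int_0^te^{-x}D\big[\varphi(s)|a|+w(s)(|a|-a)\big]\,dr+e^{-x_t}D_tu(s_t).$$
*The same identity holds for the payoff accumulated on $[0,t]$. All terms of $\mathcal L_t$ are nonnegative, and $\mathcal L_t$ is bounded by a constant depending only on $c$.*

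The loss $\mathcal L$ collects the costs of trading too much, too little, or in the wrong direction. The effect of price movements is in $\Xi$. To describe it, define on $[0,\bar x]$
$$f(x)=(1-c)e^{-x}+c(1-x)e^{-\bar x},\qquad F(x)=\int_x^{\bar x}f,\qquad q=\frac{e^{-\bar x}}{2c},\qquad \nu=\frac q{F(0)} .$$
Direct computation gives $f(\bar x)=0$, $f'\le-w_0$, $f''\le0$, and
$$e^{-x}A_1(x)=f(x),\qquad e^{-x}A_2(x)=q+F(x),\qquad f(x)-F(x)=q(1-c^2x^2). \tag{2.4}$$
Set
$$g=2f-F,\qquad \Gamma=f-(1+\nu)F .$$
By (2.4), $g$ is concave and decreasing, with $g(x)\ge w_0(\bar x-x)$. The function $\Gamma=q(1-c^2x^2)-\nu F$ is strictly concave and vanishes at both endpoints, so $\Gamma>0$ on $(0,\bar x)$. We extend $f,F,g,\Gamma$ by zero beyond $\bar x$.

## 3 A lower bound for pure strategies

Define
$$g_*(m)=\tfrac12\big[g(2m)+g((2m-\bar x)^+)\big],\qquad Z=\frac1{F(0)}\int_0^{\bar x}e^{-\nu m}g_*(m)\,dm .$$

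**Theorem 3.1.** *In the market of Section 2, $Z>1$ and the following hold.*

*(i) Every stealthy sequence of pure strategies satisfies*
$$\liminf_{N\to\infty}\frac{R_N}{\varepsilon^2}\ge\Big(1-\frac1Z\Big)\Big(\int_0^{\bar x}\sqrt{g_*(m)}\,dm\Big)^2>0. \tag{3.1}$$
*In particular, given $M_N=o(\sqrt{N/\log N})$, for all large $N$ there is no pure equilibrium with $|\theta|\le M_N$.*

*(ii) Every bounded limiting equilibrium, used as a pure strategy, has $R_N=O(\varepsilon^2)$.*

For $c=1$, the constant in (3.1) is about $0.035$. In unscaled terms the gain from deviating is at least of order $N^{3\gamma-1}$, which diverges when $\gamma>1/3$.

To see the mechanism, suppose that both types are expected to trade at the same deterministic speed $\rho$. To leading order,
$$\Xi_1\approx\int_0^1qc^2x_t^2\rho_t^2\,dt-\int_0^1f(x_t)\rho_t\,dx_t .$$
The second term is price impact. The first is the value of adjusting the final volume to price movements. It is convex in the volume already traded, because the marginal fine depends on the profit already made. Now replace a gradual schedule $x$ by one block at a random date with survival function $F(x_t)/F(0)$. The expected impact is unchanged, and the first term rises by $\int\Gamma(x_t)\rho_t^2\,dt>0$.

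This argument does not suffice in general. Its gain vanishes if the two types take turns, and the MM's expectations may react to the order flow arbitrarily. The proof therefore gives both types the same deviation, timed by the average volume the MM expects, and compares payoffs path by path.

At the scale $N^\gamma$, tolerating pricing errors does not help.

**Theorem 3.2.** *Fix $M\ge1$. Let $\delta_N$ be the infimum of those $\delta$ for which a $\delta$-equilibrium exists with $|a^v|\le M$ and $|P'|\le1$. There is a constant $C$ such that, for all large $N$,*
$$C^{-1}N^{2\gamma-1}\le\delta_N\le CN^{2\gamma-1}.$$

In this market and this class, the rate in Qiao and Xia (2026) Thm. 3.8 can thus be improved to $N^{2\gamma-1}$ and no further.

## 4 Randomized timing and regulatory impact

A block whose date the MM can predict meets a large price impact. A privately drawn date avoids this.

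**Definition 4.1.** A stealthy sequence of mixed strategies *implements* a limiting equilibrium $(\varrho^v)$ if it has at most $N$ components, each nonnegative with $x_1\le3$, and
$$d_N:=\max_v\Big\|\sum_j\pi_ja^{v,j}-\varrho^v\Big\|_\infty\longrightarrow0 .$$

Let
$$\mu=\frac\nu c=\frac1{2c^3-c-2c^2(c-1)e^{1/c}},\qquad \varrho^\star(t)=\frac{e^\mu-1}{\nu\,(1+(e^\mu-1)t)} .$$

**Theorem 4.2.** *(i) Suppose that a limiting equilibrium with $\varrho^v\in C[0,1]$ is implemented with $R_N=o(\varepsilon^2)$. Then $\varrho^v=\varrho^\star$ for both $v$. Moreover, let $\tau_N=\inf\{t:x_t\ge\bar x/2\}\wedge1$. Conditionally on either value of $V$,*
$$\int_0^1\big|x_t-\bar x\mathbf 1_{\{t\ge\tau_N\}}\big|\,dt\to0\quad\text{in mean},$$
*and $\tau_N$ converges in law to the distribution with density $c\varrho^\star$.*

*(ii) The pair $(\varrho^\star,\varrho^\star)$ can be implemented with $R_N=O(\varepsilon^{7/3})$.*

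As in (2.1), $x$ is the volume the IT trades if he is not prosecuted first.

Qiao and Xia read their multiplicity result as showing that civil penalties do not constrain the timing of trades. In the class above, timing is determined once the order $N^{2\gamma-1}$ is taken into account. Mean intensity falls over the horizon by the factor $e^\mu$, which equals $e$ for $c=1$ and is about $3.74$ for $c=3$. By contrast, their solutions with concentrated or superlinear criminal penalties are constant or increasing. The theorem also sharpens their warning about aggressive trading, since the selected behavior is a block.

## 5 Conclusions

With a symmetric binary value, a linear hazard, and a fine at least equal to the profit, the smallest regret of stealthy pure strategies has exact order $N^{2\gamma-1}$. No limiting equilibrium is therefore a limit of stealthy pure equilibria. Within the class of Definition 4.1, randomization reduces the order and selects one continuous mean schedule.

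We have not decided whether pure equilibria exist outside the stealthy range, or whether exact mixed equilibria exist for finite $N$. Other distributions of $V$ also remain open.

## Appendix A. Proofs in Section 2

Throughout the appendices, $N$ is large. Constants $C$ and the terms $O(\cdot)$ and $o(\cdot)$ are uniform over paths and over the plans considered.

**Proof of Proposition 2.4.** The function $w$ is positive and $C^1$, and $w'>0$ decays exponentially at both ends. Hence $u\ge0$ is $C^2$ with linear growth, and $A_1,A_2$ are bounded and Lipschitz.

On $[0,\bar x]$ we have $u=w-cs$, so $\varphi=0$. For $s>\bar x$ we have $\varphi'=c+(w-1)-w'>0$. For $s<0$ we have $\varphi\ge s+u-w$; the right side vanishes at $0$ and has derivative $(1-\ell)w\le0$. Thus $\varphi\ge0$. Also $u(s),\varphi(s)\le C(s-\bar x)^2$ for $s\ge0$. Linear growth and $|G|\le2x$ show that $\mathcal L$ is bounded.

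Under $\mathbb P^{v,a}$, the process $W=Y-\varepsilon v\int a\,dt$ is a Brownian motion. Since $dX^v=\varepsilon v\alpha^vX^v\,dY$ and $P=\tanh(\frac12\sum_vv\log X^v)$,
$$dD=-\varepsilon v(1-P^2)\rho\,dW-\varepsilon^2(1-P^2)\rho\,\big(a+\alpha^{-v}-(1+vP)\rho\big)\,dt. \tag{A.1}$$
For $U(G,D)=Du(G/D)$ we have $U_G=w(s)-1$, $U_D=A_1(s)$, and $U_{DD}=s^2u''(s)/D$. Itô's formula gives
$$e^{-x}(aD-c|a|G^+)\,dt+d(e^{-x}U)=e^{-x}\Big[-D\big(\varphi|a|+w(|a|-a)\big)dt+U_D\,dD+\tfrac12U_{DD}\,d\langle D\rangle\Big].$$
Insert (A.1), and use $(1-P^2)/D=1+vP$ and $U(0,1)=w_0$. The stochastic integral has a bounded integrand, so taking expectations proves (2.3). ∎

We record three estimates. For a stealthy sequence, choose $K=K_N\ge\varepsilon$ such that all components are bounded by $K/\varepsilon$ and $K^2\log N\to0$. Since $\int e^{-x}|a|\,dt\le1$, every plan satisfies
$$\varepsilon^2|\Xi_t|\le CK^2=o(1). \tag{A.2}$$

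**Lemma A.1.** *For a plan $a$, put $S_t=\int_0^t(|a|-a)\,dr$, $\zeta=\inf\{t:x_t>3\}\wedge1$, and $p=\sup_{t\le\zeta}|P_t|$. There are $b_0,C>0$, depending only on $c$, such that the following hold when $p\le1/48$.*

*(i) If $x_1>3$, then $\mathcal L_1\ge b_0$.*

*(ii) If $x_1\le3$, then $S_1\le C\mathcal L_1$ and $S_1+|x_1-\bar x|\le C(p+\sqrt{\mathcal L_1})$.*

*(iii) For $t\le\zeta$, the integrand of $\Xi$ differs from*
$$(q+F(x))\rho^2-f(x)\rho\,(a+\alpha^{-v})$$
*by at most $C\,(p+S_t+(x_t-\bar x)^+)\,|\rho|\,(|\rho|+|a+\alpha^{-v}|)$.*

*Proof.* For $r\le t\le\zeta$ we have $|D_r/D_t-1|\le4p$. Therefore
$$|s_t-(x_t-S_t)|\le4px_t. \tag{A.3}$$
In particular $|s_t|\le4$, so $\mathcal L_1\ge\frac12e^{-3}w(-4)S_\zeta$.

This proves (i) when $S_\zeta\ge1/4$. Otherwise $s\ge3/2$ while $x\in[2,3]$, and $\mathcal L_1\ge\frac12e^{-3}\varphi(3/2)>0$.

For (ii), $u''$ is bounded below on $[-4,4]$, so $(s_1-\bar x)^2\le C\mathcal L_1$. Combine this with (A.3) and $S_1\le\min\{6,C\mathcal L_1\}$. Part (iii) follows from (A.3), (2.4), and the Lipschitz continuity of $A_1,A_2$. ∎

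**Lemma A.2.** *Given $C_0\ge1$, there is $C_1\ge1$ with the following property. Put*
$$\eta=C_1\sqrt{K\varepsilon\log N},\qquad \eta'=C_1K\sqrt{\log N}.$$
*Let $a,a'$ be plans with $|a'|\le C_0K/\varepsilon$, and let $v,v'=\pm1$. Outside an event of $\mathbb P^{v,a}$-probability $N^{-3}$:*

*(i) $|\log X^{v',a'}|\le\eta$ as long as both plans have volume at most $3$;*

*(ii) if also $|a|\le C_0K/\varepsilon$, then $|\log X^{v',a'}|\le\eta'$ on $[0,1]$, and $|\log X^{v',a'}|\le\eta$ as long as $a'$ has volume at most $3$.*

*Proof.* We have
$$\log X^{v',a'}=\varepsilon v'\int a'\,dW+\varepsilon^2\int\big(vv'aa'-\tfrac12a'^2\big)\,dt .$$
The bracket and the drift are $O(K\varepsilon)$ on each volume-restricted interval, and $O(K^2)$ on $[0,1]$ in case (ii). Now use that a continuous local martingale starting at $0$ with bracket at most $b$ exceeds $z$ in absolute value with probability at most $2e^{-z^2/(2b)}$. ∎

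Note that $\varepsilon\le\eta\le\eta'\to0$, that $K\varepsilon\eta^2=o(\varepsilon^2)$, and that $N^{-2}=O(\varepsilon^3)$. Also, replacing a price path $P$ by $P'$ changes the integral in (2.1) by at most
$$(1+c)\int_0^1|a_t|\,|P_t-P'_t|\,dt. \tag{A.4}$$

A *schedule* is an adapted absolutely continuous process $y$ with $y_0=0$, $y\le\bar x$, and $0\le\dot y\le C_0K/\varepsilon$. Put $t_0=1-\varepsilon^4/K^3$. The *plan associated with $y$* is
$$\hat a=(1-4\eta)\dot y\ \text{ on }[0,t_0],\qquad \hat a=\frac{(\bar x-s_{t_0})^+}{1-t_0}\ \text{ on }(t_0,1].$$
It holds back a little volume and adjusts to the price at the end.

**Lemma A.3.** *The associated plan satisfies*
$$J_v(\hat a)\ge w_0+\mathbb E\big[X^{v,\hat a}_{t_0}(\varepsilon^2\Xi_{t_0}-\Delta)\big],$$
*where $0\le\Delta\le C$. On paths with $\sup_{t\le t_0}|P_t|\le\eta'$, we have $\Delta=o(1)$. On paths with $\sup_{t\le t_0}|P_t|\le\eta$ and $y_{t_0}=\bar x$, we have $\Delta=o(\varepsilon^2)$.*

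*Proof.* Let $r=(\bar x-s_{t_0})^+\le1$. At a frozen price, the final trade would earn $e^{-x_{t_0}}D_{t_0}u(s_{t_0})\mathbf 1_{\{s_{t_0}\le\bar x\}}$. By (A.1) and Doob's inequality, the conditional mean at $t_0$ of $\sup_{t\ge t_0}|P_t-P_{t_0}|$ is at most $K\varepsilon r+C\varepsilon^2K^{-1/2}$.

Proposition 2.4 on $[0,t_0]$ and (A.4) now give the inequality with
$$\Delta=\int_0^{t_0}e^{-x}D\varphi(s)\,dx+e^{-x_{t_0}}D_{t_0}u(s_{t_0})\mathbf 1_{\{s_{t_0}>\bar x\}}+Cr\big(K\varepsilon r+\varepsilon^2K^{-1/2}\big).$$
If $|P|\le\eta'$, then (A.3) gives $0\le s\le\bar x+4\eta'$, so $\Delta=o(1)$. If $|P|\le\eta$ and $y_{t_0}=\bar x$, it gives $s\le\bar x$ and $r\le8\eta$. The first two terms then vanish, and the third is $O(K\varepsilon\eta^2+\varepsilon^2\sqrt{\varepsilon\log N})=o(\varepsilon^2)$. ∎

## Appendix B. Proofs in Section 3

**Proof of Theorem 3.1.**

*Step 1: $Z>1$.* Put $z=\nu\bar x/2$ and $I=\int_0^{\bar x}e^{-\nu x/2}F(x)\,dx/F(0)$. By the definition of $g_*$,
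$$F(0)Z=\frac{1-e^{-z}}{2\nu}\,g(0)+\frac{1+e^{-z}}4\int_0^{\bar x}e^{-\nu x/2}g(x)\,dx .$$
Here $g(0)=(1+2\nu)F(0)$. Since $g=-2F'-F$, the last integral equals $F(0)(2-(1+\nu)I)$. Hence
$$Z-1=\frac{(1+\nu)(1+e^{-z})}{2\nu}\Big(\tanh\frac z2-\frac{\nu I}2\Big).$$
Convexity gives $F(x)/F(0)\le1-x/\bar x$, and so
$$\frac{\nu I}2\le1-\frac{1-e^{-z}}z<1-\frac2{e^z+1}=\tanh\frac z2 .$$
The strict inequality is equivalent to $\sinh z>z$.

The function $g_*$ is Lipschitz and nonincreasing. A concave function on a segment is minimized at an endpoint, so the properties of $g$ also give, for all $x,x',m\ge0$,
$$\tfrac12\big(g(x)+g(x')\big)\ge g_*\big(\tfrac12(x+x')\big),\qquad g_*(m)\ge w_0(\bar x-m)^+. \tag{B.1}$$

*Step 2: a random deviation.* Fix $1/Z<\vartheta_1<\vartheta_2<\vartheta_3<1$. There is $m_*<\bar x$ with $\vartheta_1\int_0^{m_*}e^{-\nu m}g_*(m)\,dm=F(0)$. On $[0,m_*]$ define
$$\Sigma(m)=\frac{\vartheta_1}{F(0)}\int_m^{m_*}e^{-\nu(r-m)}g_*(r)\,dr .$$
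Then $\Sigma(0)=1$, $\Sigma(m_*)=0$, and
$$q\Sigma-F(0)\Sigma'=\vartheta_1g_*. \tag{B.2}$$
Since $g_*$ is nonincreasing, $q\Sigma\le\vartheta_1g_*$, so $\Sigma'\le0$. Let $\xi$ be an auxiliary random variable on $[0,m_*]$ with survival function $\Sigma$. For $h>0$ put
$$y_\xi(m)=\bar x\min\{1,(m-\xi)^+/h\},\qquad k_\xi=(f-F)(y_\xi)+f(y_\xi)\,y_\xi' .$$
By (2.4), $0\le f-F\le q$. Therefore
$$\mathbb E_\xi k_\xi(m)\le q\,\Sigma(m-h)+F(0)\sup_{[m-h,m]}(-\Sigma').$$
For $m\le m_*+h$, the right side is at most $\vartheta_1g_*(m)+Ch$ by (B.2), with $C$ independent of $h$. For larger $m$, we have $k_\xi(m)=0$. Since $g_*(m_*)>0$, every sufficiently small $h$ satisfies
$$m_*+2h<\bar x,\qquad \mathbb E_\xi k_\xi(m)\le\vartheta_2\,g_*(m)\quad\text{for all }m\ge0. \tag{B.3}$$
Fix such an $h$, and take $C_0=\bar x/h$ in Lemma A.2.

Let $(a^v)$ be the given pure strategy, with volumes $x^v$. Put $m_t=\frac12\sum_vx^v_t$. This is a functional of the order flow, so either type can compute it, and $|\rho|\le\dot m\le K/\varepsilon$. For each value of $\xi$, let $\hat a^v$ be the plan of type $v$ associated with the schedule $y_\xi(m_t)$. Clearly
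$$R_N\ge\mathcal G:=\frac12\sum_v\mathbb E_\xi\big[J_v(\hat a^v)-J_v(a^v)\big]. \tag{B.4}$$

*Step 3: reduction to paths.* Let $\Omega_0$ be the event that, for both $v$, $|\log X^v|\le\eta'$ on $[0,1]$ and $|\log X^v|\le\eta$ as long as $x^v\le3$. Write $\hat X^v=X^{v,\hat a^v}_{t_0}$, and let $\Omega_\xi\subset\Omega_0$ require in addition that $|\log\hat X^v|\le\eta$ for both $v$.

By Lemma A.2(ii), the complement of $\Omega_\xi$ has probability $O(\varepsilon^3)$ under $\mathbb P$ and under the measures with densities $X^v_1$ and $\hat X^v$. The quantities $\varepsilon^2\Xi$, $\mathcal L$, and $\Delta$ are bounded. Proposition 2.4 and Lemma A.3 therefore give $\mathcal G\ge\mathbb E_\xi\mathbb E[\mathbf 1_{\Omega_\xi}\Theta_\xi]-O(\varepsilon^3)$, where
$$\Theta_\xi=\frac12\sum_v\Big[\hat X^v\big(\varepsilon^2\hat\Xi^v_{t_0}-\Delta^v\big)-X^v_1\big(\varepsilon^2\Xi^v_1-\mathcal L^v_1\big)\Big].$$
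Hats refer to the deviation.

Put $\mathcal L=\sum_v\mathcal L^v_1$. Choose $b\in(0,b_0)$ with $C\sqrt b\le h/4$, where $C$ is the constant of Lemma A.1. On $\Omega_0$ we have $|P|\le\eta'$. By (A.2) and Lemma A.3,
$$\Theta_\xi\ge b/5\qquad\text{on }\Omega_\xi\cap\{\mathcal L>b\}. \tag{B.5}$$

*Step 4: paths with small loss.* Consider $\Omega_0\cap\{\mathcal L\le b\}$. Lemma A.1(i) gives $x^v_1\le3$ for both types, so $|P|\le\eta$ throughout. Put $\chi=\eta+\sqrt{\mathcal L}$. By Lemma A.1(ii),
$$|m_1-\bar x|\le\min\{C\chi,h/2\},\qquad \int_0^1\dot m(\dot m-\rho)\,dt\le\frac{CK\mathcal L}\varepsilon. \tag{B.6}$$
Moreover $m_1-m_{t_0}\le\varepsilon$ and $\int_{t_0}^1\dot m^2\,dt\le\varepsilon$. In particular $m_{t_0}>m_*+h$. The schedule is thus completed by $t_0$, and $\Delta^v=o(\varepsilon^2)$.

Now restrict to $\Omega_\xi$, so that all four densities are $1+O(\eta)$. For the given strategy, $a^v+\alpha^{-v}=2\rho$. By Lemma A.1(iii), its integrand is $(q-g(x^v))\rho^2+O(\chi\dot m^2)$. The second bound in (B.6) lets us replace $\rho$ by $\dot m$. With (B.1), this yields
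$$\frac12\sum_vX^v_1\Xi^v_1\le\int_0^1\big(q-g_*(m)+C\chi\big)\dot m^2\,dt+\frac{CK\mathcal L}\varepsilon .$$

For the deviation, write $y=y_\xi(m)$. Its integrand on $[0,t_0]$ is
$$(q+F(y))\rho^2-f(y)\rho\,(\dot y+a^{-v})+O(\eta\dot m^2).$$
Averaging over $v$ replaces $a^{-v}$ by $\rho$. Hence
$$\frac12\sum_v\hat X^v\hat\Xi^v_{t_0}\ge\int_0^1\big(q-k_\xi(m)-C\eta\big)\dot m^2\,dt-\frac{CK\mathcal L}\varepsilon-C\varepsilon .$$
Since $K\varepsilon\to0$, on $\Omega_\xi\cap\{\mathcal L\le b\}$ we obtain
$$\Theta_\xi\ge\varepsilon^2\int_0^1\big(g_*(m)-k_\xi(m)-C\chi\big)\dot m^2\,dt+\frac{\mathcal L}5-o(\varepsilon^2). \tag{B.7}$$

*Step 5: averaging.* The right sides of (B.5) and (B.7) are bounded. We may therefore integrate them over $\Omega_0$ instead of $\Omega_\xi$, at a cost $O(\varepsilon^3)$, and then average over $\xi$. By (B.3), the averaged integral in (B.7) is at least
$$(1-\vartheta_3)\int_0^1g_*(m)\dot m^2\,dt+\int_0^1\big((\vartheta_3-\vartheta_2)g_*(m)-C\chi\big)\dot m^2\,dt .$$

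By (B.1), the last integrand is negative only when $m\ge\bar x-C\chi$. Since $m_1\le\bar x+C\chi$ and $\dot m\le K/\varepsilon$, the last integral is at least $-CK\chi^2/\varepsilon$. After multiplication by $\varepsilon^2$, this error is at most
$$CK\varepsilon(\eta^2+\mathcal L)\le o(\varepsilon^2)+\mathcal L/5 .$$

By the Cauchy–Schwarz inequality, $\int_0^1g_*(m)\dot m^2\,dt\ge(\int_0^{\bar x-h}\sqrt{g_*})^2$. The constant $b/5$ in (B.5) eventually exceeds any fixed multiple of $\varepsilon^2$. Thus
$$\mathcal G\ge\varepsilon^2\Big[(1-\vartheta_3)\Big(\int_0^{\bar x-h}\sqrt{g_*}\Big)^2-o(1)\Big]. \tag{B.8}$$
Let $N\to\infty$, then $h\to0$, and then $\vartheta_3\to1/Z$. This proves (3.1). The argument applies along any subsequence, which gives the nonexistence statement.

*Step 6: statement (ii).* Now $\rho$ and $\alpha^v$ are bounded independently of $N$, so $|\Xi_1|\le C$ for every plan. Hence $\sup_aJ_v(a)\le w_0+C\varepsilon^2$.

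For the plan $\varrho^v$ itself, $S\equiv0$ and $x_1=\bar x$. Let $p=\sup_t|P_t|$. For $p\le1/48$, (A.3) and the quadratic bounds on $u,\varphi$ give $\mathcal L_1\le Cp^2$. For larger $p$, the same bound holds because $\mathcal L_1$ is bounded. By (A.1) and Doob's inequality, $\mathbb E^{v,\varrho^v}[p^2]\le C\varepsilon^2$. Thus $J_v(\varrho^v)\ge w_0-C\varepsilon^2$. ∎

**Proof of Theorem 3.2.** For the upper bound, take $a^v\equiv\bar x$ and $P'=P$, and apply Theorem 3.1(ii).

For the lower bound, run the preceding proof with $K=M\varepsilon$, so that $1-t_0=\varepsilon/M^3$. By (B.8), $\mathcal G\ge\varepsilon^2/C$ under the rational price, uniformly over strategies bounded by $M$. Every plan $a$ in (B.4) is bounded by the deterministic function
$$\bar a(t)=C+M^3\varepsilon^{-1}\mathbf 1_{\{t>t_0\}},$$
for which $\int\bar a\le C$ and $\varepsilon^2\int\bar a^2\le C\varepsilon$. The exponential inequality used in Lemma A.2 gives $\mathbb P^{v,a}(X^{v,a}_1>2)=O(\varepsilon^3)$. In a $\delta$-equilibrium it follows that
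$$\mathbb E^{v,a}|P'_t-P_t|\le2\delta+O(\varepsilon^3).$$
By (A.4), evaluating the same plans under $P'$ changes $\mathcal G$ by at most $C(\delta+\varepsilon^3)$. Under $P'$ the average gain is at most $\kappa\delta$. Hence $\varepsilon^2\le C(\delta+\varepsilon^3)$, which proves the claim. ∎

## Appendix C. Proofs in Section 4

Let a sequence implement a continuous limiting equilibrium, and put $\varrho=\frac12\sum_v\varrho^v$. Define
$$H_v(t)=\int_0^t\varrho\,\big(\varrho-(1+\nu)\varrho^{-v}\big)\,dr-\varrho(t),\qquad \bar H_v=\max H_v-H_v,$$
$$\mathcal V_v=q\int_0^1\varrho^2\,dt+F(0)\max H_v,$$
$$\mathcal D_v(x)=\int_0^1\bar H_v\,f(x_t)\,dx_t+\int_0^1\Gamma(x_t)\,\varrho\,\varrho^{-v}\,dt+|x_1\wedge3-\bar x| .$$
The functional $\mathcal D_v$ is nonnegative and bounded.

**Lemma C.1.** *Every plan satisfies*
$$J_v(a)\le w_0+\varepsilon^2\big(\mathcal V_v-\mathbb E^{v,a}\mathcal D_v(x)+C(d_N+\eta)\big). \tag{C.1}$$
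*Moreover, $\sup_aJ_v(a)\ge w_0+\varepsilon^2(\mathcal V_v-o(1))$.*

*Proof.* Let $\Omega_1$ be the event that the log-densities of all components stay in $[-\eta,\eta]$ up to the time $\zeta$ of the plan $a$. By Lemma A.2(i) and a union bound, its complement has $\mathbb P^{v,a}$-probability $O(\varepsilon^3)$. On $\Omega_1$, up to $\zeta$, we have $|P|\le\eta$. Because the components are nonnegative, we also have $|\alpha^{v'}-\varrho^{v'}|\le C(d_N+\eta)$ for both $v'$.

Consider first a path in $\Omega_1$ with $S_1+|x_1-\bar x|\le C\eta$. By Lemma A.1(iii),
$$\Xi_1=\int_0^1\big[(q+F(x))\varrho^2-f(x)\varrho\,\varrho^{-v}\big]dt-\int_0^1\varrho f(x)\,dx+O(d_N+\eta).$$
Substitute $f=\Gamma+(1+\nu)F$ in the first integral, and integrate the terms containing $F$ by parts. Since $F(x_1)=O(\eta)$, this gives
$$\Xi_1=\mathcal V_v-\mathcal D_v(x)+O(d_N+\eta). \tag{C.2}$$

Now take any path in $\Omega_1$, and let $C_2$ be a large constant. There are three cases.

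- If $x_1>3$, then $\varepsilon^2\Xi_1-\mathcal L_1\le-b_0/2$, by Lemma A.1(i) and (A.2).
- If $x_1\le3$ and $\mathcal L_1>C_2\varepsilon^2$, then $|\Xi_1|\le C$, so $\Xi_1-\mathcal L_1/\varepsilon^2\le\mathcal V_v-\mathcal D_v(x)$.
- Otherwise, Lemma A.1(ii) shows that (C.2) applies.

Taking expectations in (2.3) proves (C.1).

For the lower bound, let $y$ be deterministic and rise linearly from $0$ to $\bar x$ on a closed interval of length $h$ in $[0,1)$, within $2h$ of a maximizer of $H_v$. The computation leading to (C.2), together with Lemma A.3, shows that the associated plan earns at least $w_0+\varepsilon^2(\mathcal V_v-\mathcal D_v(y)-o(1))$. Finally, $\mathcal D_v(y)\to0$ as $h\to0$. ∎

**Proof of Theorem 4.2.**

*Statement (i).* Lemma C.1 and $R_N=o(\varepsilon^2)$ imply
$$\sum_j\pi_j\,\mathbb E^{v,a^{v,j}}\mathcal D_v(x^{v,j})\to0. \tag{C.3}$$
By Lemma A.2, the measures $\mathbb P^{v,a^{v,j}}$ approach $\mathbb P$ in total variation, uniformly in $j$. Hence (C.3) also holds under $\mathbb P$.

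For $b\in(0,\bar x/2)$, the function $f$ is bounded below on $[0,\bar x-b]$. Every component therefore satisfies $\int\bar H_v\,dx\le C_b\mathcal D_v(x)+Cb$. Average over components, let $N\to\infty$, and then let $b\to0$. We obtain $\int\bar H_v\varrho^v\,dt=0$, and by continuity
$$\bar H_v\,\varrho^v\equiv0,\qquad v=\pm1. \tag{C.4}$$

Fix $v$. The function $\Phi=\bar H_{-v}-\bar H_v$ is $C^1$, with
$$\Phi'=(1+\nu)\,\varrho\,(\varrho^v-\varrho^{-v}).$$
By (C.4), $\varrho^{-v}=0$ where $\Phi>0$, and $\varrho^v=0$ where $\Phi<0$. Thus $\Phi^2$ is nondecreasing. There is consequently $t_*\in[0,1]$ such that $\Phi=0$ on $[0,t_*)$ and $\Phi$ has a constant nonzero sign on $(t_*,1]$. On the first interval the two speeds agree. On the second, one of them vanishes, and so does the other because their integrals are equal. Therefore $\varrho^v=\varrho^{-v}=\varrho$.

Now $H_v=-\nu\int_0^t\varrho^2-\varrho$, and this is constant on $\{\varrho>0\}$ by (C.4). On each connected component of that set, $(1/\varrho)'=\nu$. So $\varrho$ cannot tend to zero at an endpoint, and the component is all of $[0,1]$. The condition $\int\varrho=\bar x$ gives $\varrho=\varrho^\star$.

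Since $\Gamma>0$ on $(0,\bar x)$, for $t<1$ we have
$$\big|x_t-\bar x\mathbf 1_{\{t\ge\tau_N\}}\big|\le b+C_b\Gamma(x_t)+(x_1-\bar x)^+ .$$
As $\varrho^\star$ is bounded below, (C.3) proves convergence to a block. The mean of $x_t$ tends to $\int_0^t\varrho^\star$. Hence the distribution function of $\tau_N$ converges in $L^1[0,1]$ to $c\int_0^t\varrho^\star$, which proves convergence in law.

*Statement (ii).* Let $n=\lceil\varepsilon^{-1/3}\rceil$. Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_n$ with $\int_{I_j}\varrho^\star=\bar x/n$. Their lengths are of exact order $1/n$. Let $t'$ be the left endpoint of $I_n$.

The IT draws $j$ uniformly from $\{1,\dots,n-1\}$. He trades the volume $(1-1/n)\bar x$ at constant speed on $I_j$. On $I_n$ he trades, again at constant speed, the volume $\bar x-s_{t'}$ truncated to
$$[\bar x/n-n^{-2},\ \bar x/n+n^{-2}].$$
He does not trade at other times. This definition is not circular, because the price up to $t'$ depends only on the deterministic parts of the plans.

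On $I_j$ with $j<n$, the mean speed equals the average of $\varrho^\star$ over $I_j$. On $I_n$ it does so up to $O(1/n)$. Thus the sequence implements $(\varrho^\star,\varrho^\star)$, with
$$d_N=O(1/n),\qquad K=O(\varepsilon^{2/3}),\qquad \eta=o(n^{-2}).$$

Fix a component and work on its event $\Omega_1$. By (A.3), the truncation is inactive, $|x_1-\bar x|\le4\eta$, and $0\le s\le\bar x$ up to $t'$. So (C.2) applies. Here $\bar H_v\equiv0$. Also, $\Gamma(x_t)$ is zero before $I_j$, bounded on $I_j$, and $O(1/n)$ afterwards. Hence $\Xi_1=\mathcal V_v+O(1/n)$.

It remains to bound the loss. Put $p'=\sup_{t\ge t'}|P_t-P_{t'}|$. On $I_n$,
$$|s_t-s_{t'}-(x_t-x_{t'})|\le Cp' .$$
Therefore $s_t\le\bar x+Cp'$ and $|s_1-\bar x|\le Cp'$, which gives $\mathcal L_1\le Cp'^2$. Stop (A.1) when some component log-density first leaves $[-\eta,\eta]$. Until then, $\rho$, $\alpha^{-v}$, and $a$ are bounded on $I_n$ independently of $N$. Doob's inequality gives $\mathbb E^{v,a}[p'^2\mathbf 1_{\Omega_1}]\le C\varepsilon^2/n$.

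Every component thus earns at least $w_0+\varepsilon^2(\mathcal V_v-C/n)$. Comparing with (C.1) yields $R_N=O(\varepsilon^2/n)=O(\varepsilon^{7/3})$. ∎
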